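# How Long Does Empirical DPO-Mix-R Stay at Its Noise Floor?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the tabular bandit with rewards in $[0,1]$, empirical DPO-Mix-R reaches root-mean-square error $O(\sigma)$ in $O(\log\log(1/\sigma))$ steps. We ask whether it stays there, for rewards of arbitrary range. The relevant parameter is the *depth*: the largest distance from a reward to the nearer of the two extreme rewards. At depth at most 1, the exact iteration converges from every start, and under small sub-Gaussian noise the floor is permanent. Every finite set of reward values of depth at least 4 produces a period-two orbit once its extreme values carry enough actions.

Our main result is that label noise can favor an oscillation over the optimum. Take rewards $z,0,-z$ with $z\ge6$, one middle action, and many actions at each extreme. Use fresh Bradley–Terry labels, with pair counts fixed in the sampler's proportions and a large batch parameter $k$. From the reference policy, the iterate reaches the floor and stays there until time $e^{ck}$. At each time after $e^{Ck}$, however, with probability $1-e^{-ck}$ the error is at least $e^z/5$ and changes sign at the next step. The long-run error therefore does not vanish as the batch grows, although the loss is convex and fourth moments are bounded uniformly in time.

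**Summary of the result.** Shi, Zhou and Du [1] introduced DPO-Mix-R and bounded its empirical error by $O(\sigma)$ at time $\lfloor\log(1/\sigma)\rfloor$. The note [2] shortened the horizon to $O(\log\log(1/\sigma))$, using a good event and a fourth-moment stability assumption. Both take rewards in $[0,1]$ and look at one prescribed time. In a long run the good event eventually fails, and what happens next is decided by the dynamics far from the optimum.

Theorem 1 shows that the iterate recovers whenever the depth is at most 1. This covers all rewards of range at most 2, and two-valued rewards of any range. Theorem 2 shows that three reward values can be enough for lasting failure. In its instance the error $y$ of the middle action approximately follows

$$y\mapsto y-\frac{(1+\cosh z)\sinh y}{\cosh z+\cosh y}.$$

Near zero this map is cubic. But one noise value of size 3 starts an oscillation that grows to amplitude about $e^z/4$, and noise of size at most $3.25$ cannot end it. Entering the oscillation is thus exponentially more likely than leaving it.

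**Earlier work.** The closest dynamical result is by Meng, Orvieto, Cao and De Sa [3]. They study deterministic gradient descent on logistic regression, with the step size set by the top Hessian eigenvalue at the solution. They prove global convergence in dimension one and construct data sets with stable cycles in higher dimension. Here the Hessian at the solution is isotropic, we obtain global convergence in every dimension at small depth, and we identify an instance where noise selects the oscillation. Chen, He, Jordan and Yao [4] find cycling of iterative DPO under Condorcet-cyclic preferences, whereas our preferences are exactly Bradley–Terry. Comparing entry and exit costs is the principle of Freidlin and Wentzell [5]. We prove the estimates needed for it directly.

## 1 Setup and notation

Let $\mathcal Y$ be a set of $A\ge2$ actions, with rewards $r:\mathcal Y\to\mathbb R$, and write $r_{ab}=r(a)-r(b)$. Action $a$ beats $b$ with probability $S(r_{ab})$, where $S(s)=1/(1+e^{-s})$. We reserve $\sigma$ for the noise scale. Define

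$$R:=r_{\max}-r_{\min},\qquad \rho:=\max_a\min\{r_{\max}-r(a),\,r(a)-r_{\min}\},\qquad L:=\cosh^2(R/2).$$

We call $R$ the range and $\rho$ the depth.

For a tabular softmax policy, put $q_\theta=\log(\pi_\theta/\pi_{\rm ref})$. As in [1, 2], the pairwise error is

$$\delta(a,b;\theta)=r_{ab}-\beta\big(q_\theta(a)-q_\theta(b)\big).$$

DPO-Mix-R gives the pair $\{a,b\}$ the weight $w_{ab}=1/S'(r_{ab})\le4L$. With learning rate $1/(\beta^2A)$, one exact step adds

$$\frac1A\sum_b w_{ab}\Big(S(r_{ab})-S\big(\beta(q_\theta(a)-q_\theta(b))\big)\Big)$$

to $\beta\theta_a$.

Let $\mathcal H\subset\mathbb R^{\mathcal Y}$ be the space of vectors with sum zero, with the Euclidean norm. Let $x\in\mathcal H$ be $\beta q_\theta-r$ minus its mean, and write $x_{ab}=x_a-x_b$. Then $\delta(a,b;\theta)=-x_{ab}$, and the exact step is the map

$$F(x)_a=x_a-\frac1A\sum_b\varphi_{r_{ab}}(x_{ab}),\qquad \varphi_d(s):=\frac{S(d+s)-S(d)}{S'(d)}=\frac{e^s-1}{1+S(d)(e^s-1)}.\tag{1}$$

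We write $x_t$ and $\delta_t$ for the values at time $t$. The initial point is deterministic. Unless stated otherwise, constants may depend on $r$, on $A$ and on $x_0$, but not on $t$ or on the noise scale.

## 2 The exact-gradient map far from the optimum

The last formula in (1) shows that $\varphi_{-d}(-s)=-\varphi_d(s)$ and that $\varphi_d(s)$ is nonincreasing in $d$. Letting $d\to\pm\infty$ gives

$$1-e^{-s}\le\varphi_d(s)\le e^s-1,\qquad\text{hence}\qquad s\,\varphi_d(s)\ge\frac{s^2}{1+|s|}.\tag{2}$$

The derivative $\varphi_d'(s)=S'(d+s)/S'(d)$ lies in $(0,\cosh^2(d/2)]$. It equals 1 at $s=0$, and exceeds 1 only for $s$ between $0$ and $-2d$. For $|d|\le R$ we also have $|\varphi_d|\le4L$ and $|\varphi_d''|\le L$.

The *slope* of a pair at $x$ is $\varphi_{r_{ab}}(x_{ab})/x_{ab}$, taken to be 1 when $x_{ab}=0$.

**Lemma 1 (Basic bounds).**

*(a) $F$ is $L$-Lipschitz, $F(0)=0$, and $\|F(x)\|\le L\|x\|^2$.*

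*(b) There is $M$ such that $\|F(x)\|\le\max\{\|x\|-\frac12,\,M\}$ for all $x\in\mathcal H$.*

*(c) If every pair has slope at most $3/2$ at $x$, then*

$$\|F(x)\|\le\|x\|-\frac{\|x\|}{4(1+\sqrt2\|x\|)}.$$

*Proof.* A graph Laplacian with edge weights in $[0,c/A]$ has spectrum in $[0,c]$. The Jacobian of $F$ is the identity minus such a Laplacian with $c=L$, which gives the Lipschitz bound. Since $x$ is centered,

$$F(x)_a=\frac1A\sum_b\big(x_{ab}-\varphi_{r_{ab}}(x_{ab})\big).\tag{3}$$

Thus $|F(x)_a|\le\frac L2(x_a^2+\|x\|^2/A)$. Summing over $a$ proves (a).

Write $x-F(x)=\Lambda x$, where $\Lambda$ is the Laplacian whose weights are the slopes divided by $A$. By (2) and $|x_{ab}|\le\sqrt2\|x\|$,

$$Q:=\langle x,\Lambda x\rangle=\frac1A\sum_{\{a,b\}}x_{ab}\,\varphi_{r_{ab}}(x_{ab})\ge\frac{\|x\|^2}{1+\sqrt2\|x\|}.$$

Now $\|F(x)\|^2=\|x\|^2-2Q+\|\Lambda x\|^2$. Part (b) follows because $\|\Lambda x\|\le4L\sqrt A$ and the lower bound on $2Q/\|x\|$ tends to $\sqrt2>1$. In case (c) we have $\|\Lambda x\|^2\le\frac32Q$, so $\|F(x)\|^2\le\|x\|^2-Q/2$. □

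A pair with a large reward gap can have an exponentially large slope. The next lemma shows that, for suitable pairs, this can only be temporary.

**Lemma 2 (Order recovery).** *Let $\mathcal Y_+,\mathcal Y_-$ be nonempty sets of actions. Suppose that for all $a\in\mathcal Y_+$, $b\in\mathcal Y_-$ and $c\in\mathcal Y$, we have $r(a)\ge r(b)$ and the interval $[r_{bc},r_{ac}]$ meets $[-1,1]$. Then along every orbit of $F$, all pairs in $\mathcal Y_+\times\mathcal Y_-$ have slope at most $3/2$ from some time on. That time is uniform over bounded sets of initial points.*

*Proof.* By Lemma 1(b), the orbits from a bounded set stay in a ball. Put $G_d(s)=s-\varphi_d(s)$, which is nondecreasing in $d$. Fix $a\in\mathcal Y_+$ and $b\in\mathcal Y_-$, and choose $d_c\in[r_{bc},r_{ac}]\cap[-1,1]$ for each $c$. By (3),

$$F(x)_b-F(x)_a\le\frac1A\sum_c\big(G_{d_c}(x_{bc})-G_{d_c}(x_{ac})\big).$$

If $x_b\ge x_a$, each summand is at most $\vartheta(x_b-x_a)$. Here $\vartheta\in[0,1)$ depends only on the ball, because $\varphi_d'$ is bounded away from zero on compact sets.

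If $x_b<x_a$, each summand is at most

$$\int_{\mathbb R}(\varphi_{d_c}'-1)_+=|\varphi_{d_c}(-2d_c)|-2|d_c|=2(\sinh|d_c|-|d_c|)<0.36.$$

Hence $V(x)=\max_{a\in\mathcal Y_+,\,b\in\mathcal Y_-}(x_b-x_a)$ satisfies $V(F(x))\le\max\{\vartheta V(x),0.36\}$. So $V\le0.4$ from a uniform time on.

A pair with $r_{ab}\ge0$ and $x_{ab}\ge0$ has slope at most 1. If $-0.4\le x_{ab}<0$, its slope is at most $(e^{0.4}-1)/0.4<3/2$, by (2). □

**Proposition 1 (Small depth).** *If $\rho\le1$, then $F^t(x)\to0$ uniformly on bounded subsets of $\mathcal H$, for every range $R$.*

*Proof.* Let $\mathcal Y_+$ contain the actions with $r(a)\ge(r_{\max}+r_{\min})/2$, and let $\mathcal Y_-$ contain the rest. Reward gaps within each set are at most 1. Pairs within a set therefore always have slope at most $\cosh^2(1/2)<3/2$.

If $\mathcal Y_-$ is nonempty, Lemma 2 applies. Indeed, $c\in\mathcal Y_+$ gives $r_{bc}\le0$ and $r_{ac}\ge-1$, while $c\in\mathcal Y_-$ gives $r_{bc}\le1$ and $r_{ac}\ge0$. So all slopes are at most $3/2$ from a uniform time on, and Lemma 1(c) finishes the proof. □

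Up to the constant, the depth condition cannot be relaxed. The proof uses the duality for differences of convex functions due to Toland [6].

**Proposition 2 (Large depth).** *Fix a finite set of reward values of depth at least 4. Give $n$ actions to each extreme value, and a fixed positive number of actions to each other value. For all large $n$, the map $F$ has an orbit of period exactly two.*

*Proof.* Let $\Phi_d(s)=\int_0^s\varphi_d\ge0$ and $f(x)=\frac1A\sum_{\{a,b\}}\Phi_{r_{ab}}(x_{ab})$, so that $F(x)=x-\nabla f(x)$. The function $f$ is convex, Lipschitz and coercive on $\mathcal H$. Its conjugate $f^*$ therefore has a bounded domain with $0$ in the interior, and $f^*(0)=0$.

Put $\Theta(v)=f^*(v)+f^*(-v)$. The upper semicontinuous function $\frac12\|v\|^2-\Theta(v)$ attains its maximum at some $\hat v$. For every $v$,

$$\Theta(v)-\Theta(\hat v)\ge\tfrac12\|v\|^2-\tfrac12\|\hat v\|^2\ge\langle\hat v,v-\hat v\rangle,$$

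so $\hat v\in\partial\Theta(\hat v)$. By the subdifferential sum rule, $\hat v=x-x'$ for some $x,x'$ with $\nabla f(x)=\hat v$ and $\nabla f(x')=-\hat v$. Thus $F(x)=x'$ and $F(x')=x$. It remains to show that the maximum is positive, since then $\hat v\neq0$.

Let $\gamma=1+e^4$ and $\kappa=\gamma^2(\log\gamma)/(\gamma-1)$, so that $\kappa<228<\gamma^2/8$. We use two inequalities, both trivial for $s<0$:

$$\Phi_d(s)\ge\gamma s-\kappa\quad(d\le-4),\qquad\qquad \Phi_d(s)\ge js-j^2\quad(0\le j<1).$$

For $s\ge0$, the first follows from $\Phi_d(s)\ge\Phi_{-4}(s)$ and $\log(1+e^{s-4})\ge s-4$. The second follows from $\Phi_d(s)\ge s-1+e^{-s}$ and $j+(1-j)\log(1-j)\le j^2$.

Let $\mathcal Y_\pm$ be the two extreme levels. Let $o$ be an action whose reward is at distance at least 4 from both. Define $v\in\mathcal H$ by $\langle v,x\rangle=\frac\gamma A\sum_{a\in\mathcal Y_+}x_{oa}$. The first inequality gives $f^*(v)\le n\kappa/A$. Also,

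$$\langle-v,x\rangle=\frac\gamma A\sum_{b\in\mathcal Y_-}x_{bo}+\frac{\gamma}{nA}\sum_{a\in\mathcal Y_+,\,b\in\mathcal Y_-}x_{ab}.$$

For $n>\gamma$, the two inequalities with $j=\gamma/n$ give $f^*(-v)\le(n\kappa+\gamma^2)/A$. Finally $\|v\|\ge n\gamma/A$ and $n/A\to1/2$. Hence the lower limit of $\frac12\|v\|^2-\Theta(v)$ is at least $\gamma^2/8-\kappa>0$. □

## 3 Empirical noise and bounds uniform in time

We use the noise condition of [1, 2]. In our coordinates it reads

$$x_{t+1}=F(x_t)+\xi_t.\tag{4}$$

Here $\xi_t$ is the centering of a vector whose coordinates, given the past, have mean zero and are sub-Gaussian with variance proxy $\sigma^2$. In particular, conditionally on the past,

$$\mathbb P(\|\xi_t\|>s)\le2A\,e^{-s^2/(2A\sigma^2)},\qquad \mathbb E\big(\xi_t(a)-\xi_t(b)\big)^2\le4\sigma^2.\tag{5}$$

Our negative result uses the following concrete estimator.

**Definition 1 (Label noise).** Fix a batch parameter $k\ge1$. At each step, the pair $\{a,b\}$ receives $\lceil kw_{ab}\rceil$ fresh independent Bradley–Terry labels. The DPO gradient averaged over those labels is given weight $w_{ab}$.

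Up to rounding, all labels then have equal weight, and the counts follow the DPO-Mix-R sampler. Let $\hat p_{ab}$ be the observed frequency with which $a$ beats $b$. Then (4) holds with

$$\xi_t(a)=\frac1A\sum_{b\ne a}j_{ab},\qquad j_{ab}=-j_{ba}:=w_{ab}\big(\hat p_{ab}-S(r_{ab})\big).$$

The $j_{ab}$ are independent across pairs and times, and $|j_{ab}|\le4L$. By Hoeffding's lemma each has variance proxy at most $L/k$. The noise condition therefore holds with $\sigma^2=L/(kA)$.

The next lemma verifies the moment assumption of [2] at every horizon and for every reward vector. It is a standard exponential drift argument [7].

**Lemma 3 (Uniform stability).** *For all small $\sigma$, the quantity $\sup_t\mathbb E\|x_t\|^4$ is bounded by a constant. Moreover, for every $\Gamma>0$ there is $M_1$ such that, for all small $\sigma$,*

$$\sup_t\mathbb P(\|x_t\|>M_1)\le e^{-\Gamma/\sigma^2}.$$

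*Proof.* Take $M\ge\|x_0\|$ in Lemma 1(b), and let $\lambda=1/(2A^2\sigma^2)$. Bound $\|\xi_t\|$ by the $\ell_1$ norm of the uncentered noise. Hölder's inequality then bounds the conditional mean of $e^{\lambda\|\xi_t\|}$ by $2e^{A^2\lambda^2\sigma^2/2}=2e^{\lambda/4}$. Hence

$$\mathbb Ee^{\lambda\|x_{t+1}\|}\le2e^{-\lambda/4}\,\mathbb Ee^{\lambda\|x_t\|}+2e^{\lambda(M+1/4)}.$$

Once $2e^{-\lambda/4}\le1/2$, induction gives $\mathbb Ee^{\lambda\|x_t\|}\le4e^{\lambda(M+1/4)}$. Markov's inequality gives the tail bound. Jensen's inequality gives $\mathbb Ee^{\|x_t\|}\le4e^{M+1/4}$, which bounds the fourth moment. □

The following is the argument of [2], restarted at an arbitrary time.

**Lemma 4 (Descent to the floor).** *Let $\ell=\lceil\log_2\log_2(1/\sigma)\rceil$. For all small $\sigma$ and every $s$, if $\mathbb P(\|x_s\|>1/(4L))\le\sigma^5$, then*

$$\sqrt{\mathbb E\,\delta_{s+\ell+1}(a,b)^2}\le3\sigma\qquad\text{for all }a,b.$$

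*Proof.* Let $\mathcal G$ be the event that $\|x_s\|\le1/(4L)$ and $\|\xi_i\|\le\sigma^{3/4}$ for $s\le i<s+\ell$. By (5), $\mathbb P(\mathcal G^c)\le2\sigma^5$. On $\mathcal G$, Lemma 1(a) and induction give

$$L\|x_{s+i}\|\le\max\big\{\tfrac12\,2^{-2^i},\ 2L\sigma^{3/4}\big\},\qquad 0\le i\le\ell.$$

So $\|F(x_{s+\ell})\|\le4L\sigma^{3/2}$ on $\mathcal G$. By (5), the $L^2$ norm of $\delta_{s+\ell+1}(a,b)\mathbf 1_{\mathcal G}$ is at most $2\sigma+O(\sigma^{3/2})$. On $\mathcal G^c$, Cauchy–Schwarz and Lemma 3 bound the $L^2$ norm by $O(\sigma^{5/4})$. □

## 4 A three-level instance

Fix $z\ge6$. Let $\mathcal Y$ consist of a set $\mathcal Y_+$ of $n$ actions with reward $z$, a set $\mathcal Y_-$ of $n$ actions with reward $-z$, and one action $o$ with reward $0$. We call $\mathcal Y_+\cup\mathcal Y_-$ the *bulk*. Put $m=2n$, so that $A=m+1$, $R=2z$ and $L=\cosh^2z$. In Sections 4 and 5, "for large $n$" always means beyond a threshold that depends only on $z$.

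Subtract the bulk mean from $x$. Let $u\in\mathbb R^m$ be the resulting bulk coordinates and $y$ the coordinate of $o$. Then $u$ is centered and $\delta(o,a)=u_a-y$. Let $F_0$ be the map (1) for the instance with $o$ deleted, and define

$$\psi(y):=\tfrac12\big(\varphi_z(y)+\varphi_{-z}(y)\big)=\frac{(1+\cosh z)\sinh y}{\cosh z+\cosh y}.$$

Under label noise, set

$$U_t(a):=\frac1A\sum_{b\in\text{bulk}\setminus\{a\}}j_{ab}\quad(a\in\text{bulk}),\qquad Y_t:=\frac1m\sum_{b\in\text{bulk}}j_{ob}.$$

These involve disjoint sets of pairs, so they are independent.

**Lemma 5 (Reduction).** *Under label noise,*

$$u_{t+1}=F_0(u_t)+U_t+\omega_t,\qquad\|\omega_t\|\le8L/\sqrt m,\tag{6}$$

$$y_{t+1}=y_t-\psi(y_t)+Y_t+\zeta_t,\qquad|\zeta_t|\le L\|u_t\|/\sqrt m.\tag{7}$$

*The same holds for exact gradients, with $U_t=0$ and $Y_t=0$.*

*Proof.* Replacing $1/A$ by $1/m$ in the bulk-to-bulk part of (1) changes each coordinate by at most $4L/A$. The pair $\{a,o\}$, including its noise, moves $x_a$ by at most $4L/A$. Centering does not increase the norm, so (6) follows.

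The sum of all coordinates is conserved, and $\frac1A(1+\frac1m)=\frac1m$. Therefore

$$y_{t+1}=y_t-\frac1m\sum_{b\in\text{bulk}}\varphi_{r_{ob}}\big(y_t-u_t(b)\big)+Y_t.$$

Each $\varphi_{r_{ob}}$ is $L$-Lipschitz, which gives (7). □

For $y\ge0$ put $h(y)=\psi(y)-y$. Since $\psi$ is odd, $y-\psi(y)=-\operatorname{sign}(y)\,h(|y|)$.

**Lemma 6 (The scalar trap).** *Let $h_*=\max h$ and $J=[3,\,h_*+3.5]$. Then:*

*(a) $h(J)\subset[6.5,h_*]$, and $|h(y)|\le\max\{h_*,\,y-9.5\}$ for all $y\ge0$.*

*(b) The iterates of $h$ converge, uniformly on $J$, to a point $y_*\ge e^z/4-1/2$.*

*Proof.* Write $C=\cosh z>200$ and $v=\cosh y$. Direct computation gives

$$\psi'(y)=\frac{(1+C)(1+Cv)}{(C+v)^2},\qquad h'(y)=\frac{(v-1)(C^2-C-1-v)}{(C+v)^2}.$$

Define $\bar y$ by $\cosh\bar y=C^2-C-1$, so that $11<\bar y<\log(2C^2)$. The function $h$ increases on $[0,\bar y]$, and $-1<h'<0$ on $(\bar y,\infty)$. In particular $h_*=h(\bar y)$.

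Since $\psi$ increases with $C$, evaluating at $C=200$ gives $\psi(3)>9.5$. Also

$$\psi(\bar y)=\frac{\sinh\bar y}{C-1}\ge C-1.$$

Thus $\psi(y)-2y\ge3.5$ at both $y=3$ and $y=\bar y$. The function $\psi'$ first increases and then decreases, and $\psi'(3)>2$. So on $[3,\bar y]$ the function $\psi(y)-2y$ is smallest at an endpoint, and

$$h(y)\ge y+3.5\qquad(3\le y\le\bar y).\tag{8}$$

In particular $h_*>\bar y$. As $\psi$ is increasing, for $s\ge0$ we have

$$h(h_*+s)\ge\psi(\bar y)-h_*-s=\bar y-s.\tag{9}$$

Hence $h\ge6.5$ at both ends of $J$, and therefore on all of $J$. If $h(y)<0$, then $y>3$ and $|h(y)|=y-\psi(y)\le y-9.5$. This proves (a).

By (9) with $s=0$, the map $h$ sends $[\bar y,h_*]$ into itself, and it is a strict contraction there. By (a) and (8), every orbit from $J$ enters this interval within a bounded time. The fixed point satisfies $2y_*=\psi(y_*)\ge C-1\ge e^z/2-1$. □

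Noise strong enough to displace $o$ can also displace bulk actions, and $F_0$ can amplify such displacements. We need a bound on their effect that does not depend on $n$. The tool is an asymmetric norm. Put $\mu=2L$ and $\lambda(s)=\max\{s,-\mu s\}$, and define

$$\mathcal N(u)^2:=\sum_{a\in\mathcal Y_+}\lambda(u_a)^2+\sum_{b\in\mathcal Y_-}\lambda(-u_b)^2.$$

Then $\mathcal N$ is subadditive, and $\|u\|\le\mathcal N(u)\le\mu\|u\|$.

**Lemma 7 (Recovery of the bulk).** *We have*

$$\mathcal N(u_{t+1})\le\Big(1-\frac1{2+\|u_t\|}\Big)\mathcal N(u_t)+\mu\Big(\|U_t\|+\frac{2L\|u_t\|^2+8L}{\sqrt m}\Big).\tag{10}$$

*Moreover, let $E>0$ depend only on $z$. There are $\ell_0$ and $D$, depending only on $z$, such that the following holds for large $n$. If*

$$\|u_s\|\le1\qquad\text{and}\qquad\sum_{t=s}^{s+\ell_0-1}\|U_t\|^2\le E^2,$$

*then $\|u_t\|\le D$ for $s\le t\le s+\ell_0$, and $\|u_t\|\le1$ for some $t\in(s,s+\ell_0]$.*

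*Proof.* Let $g(s)=s-\frac12\varphi_0(s)-\frac12\varphi_R(s)$. Define the coordinatewise map $\mathbf g$ by $\mathbf g(u)_a=g(u_a)$ on $\mathcal Y_+$ and $\mathbf g(u)_b=-g(-u_b)$ on $\mathcal Y_-$. Since $u$ is centered,

$$\mathbf g(u)_a-F_0(u)_a=\frac1m\sum_b\big(\varphi_{r_{ab}}(u_a-u_b)-\varphi_{r_{ab}}(u_a)+u_b\big).$$

As $|1-\varphi_d'(s)|\le L|s|$, each summand is at most $L(|u_a||u_b|+u_b^2/2)$ in absolute value. Hence

$$\|\mathbf g(u)-F_0(u)\|\le2L\|u\|^2/\sqrt m.$$

We next compare $\lambda(g(s))$ with $\lambda(s)$, in three cases.

- If $s\ge0$, then $0\le g(s)\le s^2/(1+s)$, by (2) and $\varphi_d(s)\le s$ for $d\ge0$.
- If $s<0$ and $g(s)\le0$, then $|g(s)|\le s^2/(1+|s|)$, by (2).
- If $s<0<g(s)$, then $\lambda(g(s))\le L|s|=\lambda(s)/2$.

In every case $\lambda(g(s))\le\big(1-\frac1{2+|s|}\big)\lambda(s)$. Together with (6) and subadditivity, this proves (10).

Choose $\ell_0$ with $(\ell_0-1)/3>\mu(2+E\sqrt{\ell_0})$, and set $D=L^{\ell_0}(1+\ell_0(E+1))$. Take $n$ so large that $(2LD^2+8L)/\sqrt m\le1/\ell_0$. By (6) and $\|F_0(u)\|\le L\|u\|$, we have $\|u_t\|\le D$ throughout the block.

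Suppose that $\|u_t\|>1$ for all $t\in(s,s+\ell_0]$. At each such time the contraction in (10) removes at least $1/3$. Summing (10) and applying Cauchy–Schwarz gives

$$0\le\mathcal N(u_{s+\ell_0})\le\mu-\frac{\ell_0-1}3+\mu\big(E\sqrt{\ell_0}+1\big)<0,$$

a contradiction. □

## 5 Entering and leaving the trap

Let $w=1/S'(z)$ and $K=n\lceil kw\rceil$. For fixed $z$ and $n$ we have $K\asymp k\asymp\sigma^{-2}$.

Match the actions of $\mathcal Y_+$ with those of $\mathcal Y_-$. Then $Y_t$ is the average of $K$ independent copies of

$$Z=\tfrac w2(B+B'-1),\qquad B\sim\mathrm{Bernoulli}(S(z)),\quad B'\sim\mathrm{Bernoulli}(S(-z)),$$

with $B$ and $B'$ independent. The variable $Z$ is symmetric and takes the values $0,\pm w/2$, where $w/2>200$. Let

$$I(v)=\sup_\tau\{\tau v-\log\mathbb Ee^{\tau Z}\}.$$

This function depends only on $z$. It is finite, continuous and strictly increasing on $[0,w/2)$. Set

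$$I_1:=I(3)<I_2:=I(3.25),\qquad E:=2L\sqrt{I_2},$$

and take $\ell_0$ and $D$ from Lemma 7.

**Lemma 8 (Noise costs).** *For fixed $z$ and $n$, as $k\to\infty$,*

$$\mathbb P(3<Y_t<3.1)\ge e^{-K(I_1+o(1))},\qquad\mathbb P(|Y_t|>3.25)\le2e^{-KI_2},$$

$$\mathbb P\Big(\sum_{t=s}^{s+\ell_0-1}\|U_t\|^2>E^2\Big)\le5^{m\ell_0}e^{-KI_2}.$$

*Proof.* The second estimate is Chernoff's bound. The first is the lower bound in Cramér's theorem [8, Theorem 2.2.3]: for an open set $O$, the average of $K$ independent copies of $Z$ lies in $O$ with probability at least $\exp(-K(\inf_OI+o(1)))$.

For the third, let $(v_t)$ be a unit vector in $\mathbb R^{m\ell_0}$. The variable $\sum_t\langle v_t,U_t\rangle$ is sub-Gaussian with variance proxy at most

$$\frac L{kA^2}\sum_t\sum_{\{a,b\}}\big(v_t(a)-v_t(b)\big)^2\le\frac L{km}.$$

A $\frac12$-net of the unit sphere has at most $5^{m\ell_0}$ points. So the probability is at most $5^{m\ell_0}\exp(-E^2km/(8L))$. Finally $w+1\le L$, so $K\le kmL/2$ and $E^2km/(8L)\ge KI_2$. □

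Define the *trap*

$$\mathcal C:=\{x:\ \|u\|\le1,\ |y|\in J\}.$$

**Lemma 9 (Entry from any bounded set).** *Let $n$ be large. For every $M_1$ there is $N_1$ such that, as $k\to\infty$,*

$$\inf_{\|x\|\le M_1}\mathbb P\big(x_{s+N_1}\in\mathcal C\mid x_s=x\big)\ge e^{-K(I_1+o(1))}.$$

*Proof.* We first follow the exact orbit. All waiting times below are uniform over $\|x\|\le M_1$.

Lemma 2 applies to $\mathcal Y_\pm$, because every interval $[r_{bc},r_{ac}]$ contains $0$. Pairs within a level have slope at most 1. So from some time on, Lemma 1(c) applies to $F_0$ at $u_t$. It lowers the norm by at least $0.04$ whenever $\|u_t\|\ge1/4$. For large $n$ we have $\|\omega_t\|\le0.02$, and so $\|u_t\|\le1/2$ from some time on.

After that time, $|\zeta_t|\le0.1$ for large $n$, and Lemma 6(a) gives

$$|y_{t+1}|\le\max\{h_*+0.1,\ |y_t|-9\}.$$

Hence there is $N_1\ge1$ such that $F^{N_1}(x)$ has $\|u\|\le1/2$ and $|y|\le h_*+0.1$.

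Now add the noise. By (5) and Lemma 1(a), with probability tending to one the first $N_1-1$ noise vectors are so small that $F(x_{s+N_1-1})$ has $\|u\|\le0.6$ and $|y|\le h_*+0.2$.

The last noise vector adds $Y$ to $y$. It adds to $u$ the vector $U$ and a term of norm at most $4L/\sqrt m\le0.01$. Require that $\|U\|\le0.3$, that $3<|Y|<3.1$, and that $Y$ have the sign of $y$ (either sign if $y=0$). Then the new state lies in $\mathcal C$. By symmetry, independence and Lemma 8, these requirements hold with probability at least $e^{-K(I_1+o(1))}$. □

Call a time $i$ *regular* if $|Y_i|\le3.25$ and $\sum_{t=i}^{i+\ell_0-1}\|U_t\|^2\le E^2$.

**Lemma 10 (Persistence).** *There are $N_2$ and $\varepsilon_0>0$, depending only on $z$, such that the following holds for large $n$. Suppose that $x_s\in\mathcal C$ and that all times in $[s,t)$ are regular.*

*(a) We have $\|u_i\|\le D$ and $|y_i|\in J$ for $s\le i\le t$, and $y_iy_{i+1}<0$ for $s\le i<t$.*

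*(b) Suppose also that $t\ge s+N_2$ and that $|Y_i|,\|U_i\|\le\varepsilon_0$ for $t-N_2\le i<t$. Then $\|u_t\|\le1$ and $|y_t|\ge e^z/4-1$.*

*Proof.* Apply Lemma 7 at time $s$, and again at each return of $u$ to the unit ball. This gives $\|u_i\|\le D$. For large $n$ it follows that $|Y_i+\zeta_i|\le3.5$. By (7) and Lemma 6(a), $|y_i|\in J$ then implies $|y_{i+1}|\in J$ and $y_iy_{i+1}<0$. This proves (a).

For (b), choose $N_2$ so that $h^{N_2}(J)$ lies within $1/4$ of $y_*$ and $(1-\frac1{2+D})^{N_2}\mu D\le\frac12$. Choose $\varepsilon_0$ so that

$$2\varepsilon_0N_2L^{N_2}\le\tfrac14,\qquad 2\mu\varepsilon_0(2+D)\le\tfrac12.$$

Take $n$ so large that $LD/\sqrt m$ and $(2LD^2+8L)/\sqrt m$ are both at most $\varepsilon_0$.

During the last $N_2$ steps, $|y_{i+1}|$ is within $2\varepsilon_0$ of $h(|y_i|)$. As $h$ is $L$-Lipschitz, $|y_t|\ge y_*-1/2\ge e^z/4-1$. Iterating (10) over the same steps gives $\|u_t\|\le\mathcal N(u_t)\le1$. □

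## 6 Main theorems

**Theorem 1 (A permanent floor at small depth).** *Suppose that $\rho\le1$, with arbitrary range. Fix the initial policy, and let the noise satisfy the condition of Section 3. There are $N$ and $\sigma_0>0$, depending on $r$, $A$ and $x_0$, such that for $0<\sigma\le\sigma_0$,*

$$\sqrt{\mathbb E\,\delta_t(a,b)^2}\le3\sigma\qquad\text{for all }a,b\text{ and all }t\ge N+\log_2\log_2(1/\sigma).$$

*Proof.* Take $M_1$ from Lemma 3 with $\Gamma=1$. By Proposition 1, there is $N_0$ such that $F^{N_0}$ maps the ball of radius $M_1$ into the ball of radius $1/(8L)$.

Let $s\ge N_0$. Suppose that $\|x_{s-N_0}\|\le M_1$ and that the next $N_0$ noise vectors have norm at most $1/(8N_0L^{N_0})$. Then $\|x_s\|\le1/(4L)$, by Lemma 1(a). By Lemma 3 and (5), these conditions fail with probability at most $\sigma^5$ when $\sigma$ is small, uniformly in $s$. Apply Lemma 4 and take $N=N_0+2$. □

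**Theorem 2 (A temporary floor with three reward values).** *For every $z\ge6$ there is $n_0$ with the following property. Take the instance of Section 4 with $n\ge n_0$. Run DPO-Mix-R from $\pi_{\rm ref}$ with the label noise of Definition 1, and put $\sigma^2=L/(kA)$. There are positive constants $N,c,C,k_0$, depending on $z$ and $n$, such that for all $k\ge k_0$:*

*(i) For all $a,b$ and all $t$ with $N+\log_2\log_2(1/\sigma)\le t\le e^{ck}$,*

$$\sqrt{\mathbb E\,\delta_t(a,b)^2}\le3\sigma.$$

*(ii) For every $t\ge e^{Ck}$, with probability at least $1-e^{-ck}$, all $a\ne o$ satisfy*

$$|\delta_t(o,a)|\ge\frac{e^z}5,\qquad|\delta_{t+1}(o,a)|\ge\frac{e^z}5,\qquad\delta_t(o,a)\,\delta_{t+1}(o,a)<0.$$

*On this event, $o$ has the largest ratio $\pi_\theta/\pi_{\rm ref}$ of all actions at one of the times $t,t+1$, and the smallest at the other.*

*Proof of (i).* The exact orbit from the reference equals $v_t$ on $\mathcal Y_+$, $0$ at $o$, and $-v_t$ on $\mathcal Y_-$, where

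$$v_0=-z,\qquad v_{t+1}=v_t-\frac{\varphi_z(v_t)+n\,\varphi_{2z}(2v_t)}A.$$

Since $\varphi_d(-d)=-\sinh d$, we get $v_1=-z+(\sinh z+n\sinh2z)/A>0$. For $d\ge0$ and $s>0$ we have $0<\varphi_d(s)\le s$. So $v_t$ decreases to $0$ from time 1 on.

Choose $N_0$ with $\|F^{N_0}(x_0)\|\le1/(8L)$. Suppose that all noise vectors before time $s\ge N_0$ have norm at most $1/(8N_0L^{N_0})$. By Lemma 1(a), $\|x_{N_0}\|\le1/(4L)$, and this bound is preserved up to time $s$. By (5), the supposition fails with probability at most $2Ase^{-c'k}$ for a constant $c'>0$. This is at most $\sigma^5$ when $s\le e^{c'k/2}$ and $k$ is large. Lemma 4 gives (i).

*Proof of (ii).* Fix $I_*\in(I_1,I_2)$, put $W=\lceil e^{KI_*}\rceil$, and let $t\ge2W$. By Lemma 3, there is $M_1$ such that $\mathbb P(\|x_i\|>M_1)\le e^{-KI_2}$ for all $i$ and all large $k$. Take $N_1$ from Lemma 9. Consider four events.

- $\mathcal E_1$: $\|x_i\|\le M_1$ for all $i\in[t-2W,t]$.
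- $\mathcal E_2$: all times in $[t-2W,t]$ are regular.
- $\mathcal E_3$: $x_s\in\mathcal C$ for some $s\in[t-2W,t-W]$.
- $\mathcal E_4$: $|Y_i|,\|U_i\|\le\varepsilon_0$ for all $i\in[t-N_2,t]$.

By Lemma 8 and a union bound,

$$\mathbb P(\mathcal E_1^c)+\mathbb P(\mathcal E_2^c)=O\big(We^{-KI_2}\big)=e^{-\Omega(k)}.$$

Divide $[t-2W,t-W]$ into blocks of length $N_1$. Lemma 9 and the Markov property give

$$\mathbb P(\mathcal E_1\setminus\mathcal E_3)\le\big(1-e^{-K(I_1+o(1))}\big)^{\lfloor W/N_1\rfloor},$$

which is doubly exponentially small because $I_*>I_1$. Finally, $\mathbb P(\mathcal E_4^c)=e^{-\Omega(k)}$ by sub-Gaussianity. All these bounds are uniform in $t$.

On $\mathcal E_2\cap\mathcal E_3\cap\mathcal E_4$, Lemma 10 applies at times $t$ and $t+1$. At both times $\|u\|\le1$ and $|y|\ge e^z/4-1$, and the two values of $y$ have opposite signs. Since $\delta(o,a)=u_a-y$ and $e^z/4-2\ge e^z/5$, the displayed inequalities follow.

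Moreover,

$$\beta\big(q_\theta(o)-q_\theta(a)\big)=r_{oa}+y-u_a$$

has the sign of $y$ for every $a\neq o$, because $e^z/5>z$. This proves the last assertion. Choose $C$ so that $e^{Ck}\ge2W$. □

**Corollary 1 (Larger batches do not remove the long-run error).** *In the setting of Theorem 2, the exact iteration from $\pi_{\rm ref}$ converges to the optimal policy. The empirical iteration has fourth moments bounded uniformly in $t$ and in large $k$. Nevertheless, for every $a\ne o$ and all large $k$,*

$$\liminf_{t\to\infty}\sqrt{\mathbb E\,\delta_t(o,a)^2}\ge\frac{e^z}6.$$

*Proof.* Combine the proof of Theorem 2(i), Lemma 3 and Theorem 2(ii). □

*Remark 1 (Scope).* Theorem 2 needs reward range at least 12, so it does not conflict with [1, 2]. Their rewards have depth at most $1/2$ and fall under Theorem 1. By that theorem, three is the least number of reward values for which the failure can occur.

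The depth constants 1, 4 and 6 are not claimed to be sharp. Proposition 2 gives a periodic orbit for general value sets, but we prove that noise favors an oscillation only for the instance of Section 4. The failure takes time exponential in the batch size. Its proof also uses fixed pair counts. Drawing the pairs at random makes the noise depend on the state, and we have not compared the entry and exit costs in that case.
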